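\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{que}[thm]{Question}

\def\A{\mathbb{A}}
\def\Re{\mathbb{R}}
\def\Ce{\mathbb{C}}
\def\Pr{\mathbb{P}}
\def\X{\mathcal{X}}
\def\cS{\mathcal{S}}
\def\I{\mathcal{I}}
\def\R{\mathcal{R}}
\def\B{\boldsymbol{B}}
\def\a{\boldsymbol{a}}
\def\bb{\boldsymbol{b}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\bv{\boldsymbol{v}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\begin{document}

\title{Algebraic Clustering of Affine Subspaces\\ in Near-Optimal Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

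\IEEEtitleabstractindextext{
\begin{abstract}
Algebraic subspace clustering recovers a union of $n$ subspaces from the gradients of polynomials that vanish on the data. Its cost is governed by the degree of these polynomials. For affine subspaces, Tsakiris and Vidal proved that the method is correct in degree $n$ if the linear parts are transversal and the translations are generic. We remove the transversality hypothesis and determine the least degree that works, up to an absolute constant, for every number of subspaces, every ambient dimension $D$ and all subspace dimensions $d_1,\dots,d_n$. Let $\kappa$ be the least $k\ge1$ with $\sum_i\binom{d_i+k}{k}\le k\binom{D-1+k}{k}$. For arbitrary linear parts and generic translations, the method is correct in degree $\min\{n,62\kappa\}$. For generic subspaces it fails in every degree below $\kappa$, however many points are sampled. The factor $62$ improves to $1+o(1)$ when $c\kappa/(D+\kappa)\to\infty$, where $c$ is the least codimension. For instance, the optimal degree has order $\min\{n,\sqrt{nD}\}$ in codimension two, and it is asymptotic to $\log_2 n$ for subspaces of dimension $D/2$ when $n\to\infty$ and $\log n=o(D)$.
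\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

In subspace clustering one receives unlabeled points from several linear or affine subspaces of $\Re^D$, and has to find the subspaces and the membership of each point. Motion segmentation and the identification of hybrid systems are typical sources of such data. \emph{Algebraic Subspace Clustering} (ASC) \cite{VMS,MYDF,FASC} fits polynomials to the points and reads off the subspace through a point from their gradients. Unlike the standard guarantees for sparse methods \cite{EV,SC}, its noiseless theory places no quantitative restriction on angles or relative dimensions. Tsakiris and Vidal \cite{TV} extended that theory to \emph{Affine ASC} (AASC). They showed that polynomials of degree $n$ recover $n$ affine subspaces when the points are in general position, the linear parts are transversal, and the translations are generic.

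\myparagraph{The role of the degree}
In degree $k$, AASC computes the null space of a matrix with $\binom{D+k}{k}$ columns. The number of points it needs grows with $k$ as well. Degree $n$ is unavoidable for hyperplanes, but it makes the method impractical unless $n$ or $D$ is small. One would therefore like to know how far the degree can be lowered for other subspaces.

\myparagraph{Known bounds on the degree}
This question has been approached through the Castelnuovo--Mumford regularity, which bounds the degrees of the generators of the vanishing ideal. Derksen and Sidman \cite{DS} proved that the regularity is at most $n$. For generic subspaces of $\Pr^D$ of codimension at least two, Conca and Tsakiris \cite{CT} lowered this to $n-\lfloor n/(2D-1)\rfloor$. The closest work to ours is that of Hong, Huang and Tsakiris \cite{HHT1,HHT2}. For $n$ generic subspaces of codimension $c$ they prove
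\begin{align}
j_1\le \operatorname{reg}\le\binom{D+c-3}{c-1}\,j_2, \label{eq:HHT}
\end{align}
where $j_1$ is the largest $j$ with $\binom{j+c-1}{c}\le n$ and $j_2$ is the least $j$ with $\binom{j+c-1}{c}\ge n$. They also point out the consequence for ASC. This gives the order $n^{1/c}$ when $D$ is fixed. However, the two sides of \eqref{eq:HHT} differ by a factor of about $D$ for $c=2$, and by a factor exponential in $D$ for $c=D/2$. Exact Hilbert functions are known for generic points and lines \cite{HH}; see \cite{CCG} for the general problem. Low-degree polynomial embeddings are also used by Chandra et al.\ \cite{CGKMS}, in a different algorithm with its own non-degeneracy conditions.

\myparagraph{Paper contributions}
We introduce an explicit integer $\kappa\le n$, depending only on the dimensions, and prove that
\begin{enumerate}
\item AASC is correct in degree $\min\{n,62\kappa\}$ for generic translates of \emph{arbitrary} linear subspaces, whose dimensions may differ;
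\item AASC fails for generic subspaces in every degree below $\kappa$;
\item the factor $62$ can be replaced by $1+O(\gamma^{-1/3})$, where $\gamma=c\kappa/(D+\kappa)$ and $c$ is the least codimension.
\end{enumerate}
All constants are absolute. The first result contains the correctness theorem of \cite{TV}, and like that theorem it applies at every data point lying on exactly one subspace. We bound the degree needed for clustering directly, and we make no claim about the regularity.

The upper bounds rest on two ideas. The first is a correlation inequality for Hilbert series, which produces vanishing polynomials in degrees where counting equations and unknowns produces none. The second is that any prescribed point becomes generic relative to the subspaces once at most $D$ of their defining equations are deleted.

\section{Affine Algebraic Subspace Clustering Review}\label{sec:review}

Section \ref{sub:method} describes the method in an arbitrary degree. Section \ref{sub:general} discusses general position and recalls the theorem of \cite{TV}.

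\subsection{The Method in Degree $k$}\label{sub:method}

Let $n\ge2$ and let $\Psi=\bigcup_{i=1}^n\A_i\subset\Re^D$. The linear part $\cS_i$ of $\A_i$ has dimension $0\le d_i<D$ and codimension $c_i=D-d_i$. Let the columns of $\B_i$ be an orthonormal basis of $\cS_i^\perp$, so that
\begin{align}
\A_i=\cS_i+\B_i\a_i=\{\y:\B_i^\top\y=\a_i\},\qquad \a_i\in\Re^{c_i}. \label{eq:Ai}
\end{align}
We call the entries of $\a=(\a_1,\dots,\a_n)$ the \emph{offsets}. We write $\I_{\mathcal Y,\le k}$ for the space of polynomials of degree at most $k$ that vanish on a set $\mathcal Y$. Logarithms are natural unless a base is shown.

Given a finite set $\X\subset\Psi$, AASC in degree $k$ embeds each $\x\in\X$ as $\tilde\x=(1,\x)$ and computes the forms $p$ of degree $k$ that vanish on the embedded points. At $\x$ it returns the set $\hat\A(\x)$ of all $\y$ with $\nabla p(\tilde\x)^\top\tilde\y=0$ for every such $p$. Euler's identity gives $\nabla p(\tilde\x)^\top\tilde\x=0$. Hence $\nabla p(\tilde\x)^\top\tilde\y=\nabla f(\x)^\top(\y-\x)$ for $f=p(1,\cdot)$, and
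\begin{align}
\hat\A(\x)=\x+\{\nabla f(\x): f\in\I_{\X,\le k}\}^\perp. \label{eq:output}
\end{align}

\subsection{General Position and Correctness}\label{sub:general}

\begin{dfn}
A finite set $\X\subset\Psi$ is in \emph{$k$-general position} if $\I_{\X,\le k}=\I_{\Psi,\le k}$. AASC is \emph{correct for $\Psi$ in degree $k$} if $\hat\A(\x)=\A_i$ whenever $\X$ is in $k$-general position and $\x\in\X\cap\A_i\setminus\bigcup_{j\ne i}\A_j$.
\end{dfn}

For $k=n$ this is the general position of \cite{TV}, and the condition weakens as $k$ decreases. It holds if $\X$ contains $\binom{d_i+k}{k}$ generic points of each $\A_i$. Any point of $\Psi$ may be added to a set in $k$-general position. Thus correctness means that the gradients of $\I_{\Psi,\le k}$ span $\cS_i^\perp$ at every point lying only on $\A_i$. In particular, correctness in one degree implies correctness in all higher degrees.

Recall that $\cS_1,\dots,\cS_n$ are \emph{transversal} if $\bigcap_{i\in J}\cS_i$ has codimension $\min\{D,\sum_{i\in J}c_i\}$ for every $J\subset[n]:=\{1,\dots,n\}$.

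\begin{thm}[Tsakiris and Vidal \cite{TV}]\label{thm:TV}
If the linear parts are transversal and $\a$ lies outside a proper algebraic variety, then AASC is correct for $\Psi$ in degree $n$.
\end{thm}

\section{Problem Statement and Contributions}\label{sec:problem}

\subsection{The Optimal Degree}

Below degree $n$, some hypothesis on the translations is necessary.

\begin{example}\label{ex:parallel}
Let $\A_i=\cS+i\bv$ for $i\in[n]$, with $\bv\notin\cS$. A polynomial of degree less than $n$ that vanishes on $\Psi$ vanishes on every line of direction $\bv$ that meets $\Psi$. Its gradient on $\Psi$ is therefore orthogonal to $\bv$, and AASC fails in all degrees below $n$.
\end{example}

We therefore keep the generic translations of Theorem \ref{thm:TV}, and assume nothing about the linear parts.

\begin{dfn}
The \emph{optimal degree} $k^*=k^*(D;d_1,\dots,d_n)$ is the least $k$ with the following property. For all linear subspaces $\cS_i\subset\Re^D$ of dimensions $d_i$, AASC is correct for $\Psi$ in degree $k$ whenever $\a$ lies outside a proper algebraic variety, which may depend on the $\cS_i$.
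\end{dfn}

\begin{que}\label{que:upper}
In which degrees is AASC correct without transversality?
\end{que}

\begin{que}\label{que:lower}
How small can the degree be if the linear parts are generic too, and any number of points may be sampled?
\end{que}

\subsection{Contributions}

Both answers are given by the integer
\begin{align}
\kappa:=\min\left\{k\ge1:\ \sum_{i=1}^n\binom{d_i+k}{k}\le k\binom{D-1+k}{k}\right\}. \label{eq:kappa}
\end{align}
This is the first degree $k$ in which the subspaces, counted separately, impose no more conditions than $k$ hyperplanes. Clearly $\kappa\le n$, with equality for hyperplanes. Our main theorem answers Question \ref{que:upper}.

\begin{thm}\label{thm:upper}
Let $\cS_1,\dots,\cS_n$ be arbitrary proper linear subspaces of $\Re^D$. If $\a$ lies outside a proper algebraic variety, then AASC is correct for $\Psi$ in every degree
\begin{align*}
k\ge\min\{n,\,62\kappa\}.
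\end{align*}
For $k\ge n$ no condition on $\a$ is needed.
\end{thm}

The last sentence is elementary: it uses only the products of linear equations familiar from \cite{VMS,MYDF}. The substance of the theorem is the degree $62\kappa$. The next result answers Question \ref{que:lower} and shows that only the constant can be improved.

\begin{thm}\label{thm:lower}
Let $\A_1,\dots,\A_n$ be generic affine subspaces of dimensions $d_1,\dots,d_n$, and let $k<\kappa$. Then $\I_{\Psi,\le k}=0$. Moreover, let $\X$ consist of finitely many independent samples, at least one from each $\A_i$, each having a density on its subspace. Then almost surely AASC in degree $k$ returns a wrong subspace at some point of $\X$. In particular, $k^*\ge\kappa$.
\end{thm}

In a wide range of parameters $\kappa$ is asymptotically exact.

\begin{thm}\label{thm:sharp}
Let $c=\min_i c_i$ and $\gamma=c\kappa/(D+\kappa)$. For an absolute constant $C$,
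\begin{align*}
\kappa\le k^*\le(1+C\gamma^{-1/3})\,\kappa .
\end{align*}
\end{thm}

\begin{cor}\label{cor:explicit}
Suppose that all subspaces have dimension $d$ and codimension $c$.
\begin{enumerate}
\item If $d\ge D/2$, then $k_0/4\le k^*\le124\,k_0$, where
\begin{align*}
k_0=D\left(\left(1+\frac{cn}{D}\right)^{1/c}-1\right).
\end{align*}
In particular, $k^*=\Theta(\min\{n,\sqrt{nD}\})$ for $c=2$ and $D\ge4$.
\item If $d/D\to\rho\in(0,1)$, $n\to\infty$ and $\log n=o(D)$, then $k^*\sim\log n/\log(1/\rho)$.
\item If $d\le D^{1-\varepsilon}$ and $n\le D^b$ for fixed $\varepsilon,b>0$, then $k^*=O(1)$.
\end{enumerate}
\end{cor}

For $c=2$ the upper bound in \eqref{eq:HHT} is about $D\sqrt{2n}$. It falls below $n$ only when $n$ is at least of order $D^2$, whereas $k^*=o(n)$ as soon as $n/D\to\infty$. In the second case of the corollary AASC needs $D^{O(\log n)}$ points and arithmetic operations, and in the third it needs polynomially many.

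\section{Algebraic Geometry of Low-Degree Vanishing Polynomials}\label{sec:geometry}

Sections \ref{sub:existence} and \ref{sub:nonexistence} study when a vanishing polynomial exists. Section \ref{sub:separation} shows how to find one that is nonzero at a prescribed point. Throughout this section we work over $\Ce$. Put $h(d,k)=\binom{d+k}{k}$ for $d,k\ge0$, and $h(-1,k)=0$. Vanishing on a $d$-dimensional affine subspace imposes $h(d,k)$ linear conditions on polynomials of degree at most $k$. As a fraction of the number of coefficients, this is
\begin{align}
w(d,k):=\frac{h(d,k)}{h(D,k)}=\prod_{j=1}^k\frac{d+j}{D+j}=\prod_{j=d+1}^D\frac{j}{j+k}. \label{eq:w}
\end{align}
The inequality in \eqref{eq:kappa} is equivalent to
\begin{align}
\sum_i w(d_i,k)\le\frac{kD}{D+k}. \label{eq:load}
\end{align}

\subsection{Existence of Vanishing Polynomials}\label{sub:existence}

Counting conditions gives a vanishing polynomial only when the sum in \eqref{eq:load} is less than $1$. To handle a sum as large as $kD/(D+k)$, we average over all degrees.

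Let $\R=\Ce[x_0,\dots,x_D]$, fix $u\in(0,1)$, and put $t=1-u$. For a finitely generated graded $\R$-module $N$, define
\begin{align*}
g(N)=u^{D+1}\sum_j(\dim N_j)\,t^j .
\end{align*}
This normalized value of the Hilbert series is additive on exact sequences, and $g(\R)=1$.

\begin{lem}\label{lem:harris}
Let $I\subset\R$ be a homogeneous ideal, and let $P$ be generated by $c$ independent linear forms. Then $g(I\cap P)\ge(1-u^c)\,g(I)$.
\end{lem}

\begin{proof}
For any linear form $\ell$ we have $\dim(N/\ell N)_j\ge\dim N_j-\dim N_{j-1}$, so $g(N/\ell N)\ge u\,g(N)$. Applying this $c$ times gives $g(\R/(I+P))\ge u^c(1-g(I))$. Also $g(\R/P)=u^c$. Since $I/(I\cap P)\cong(I+P)/P$,
\begin{align*}
g(I)-g(I\cap P)=g(\R/P)-g(\R/(I+P))\le u^c g(I). &\qedhere
\end{align*}
\end{proof}

The lemma reads $g(I\cap P)\ge g(I)g(P)$. For monomial ideals it is an instance of Harris's inequality \cite{Harris}, applied to a random monomial with independent geometric exponents. The estimate for $N/\ell N$ is the standard one behind Fr\"oberg's inequality \cite{Froberg}. Nie and Wang \cite{NW} applied the related FKG inequality to Hilbert functions over finite fields, for another purpose.

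\begin{prp}\label{prp:density}
Let $\mathcal Y\subset\Ce^D$ be any finite union of affine subspaces of codimensions $c_i\ge1$. For $u\in(0,1)$, $\delta>0$ and every integer $K\ge0$,
\begin{align*}
\frac{\dim\I_{\mathcal Y,\le K}}{h(D,K)}\ge\prod_i(1-u^{c_i})-\exp\left(\delta(D+1)(1-u)-\frac{\delta u(K+1)}{1+\delta}\right).
\end{align*}
\end{prp}

\begin{proof}
Let $P_i$ be generated by the homogenized equations of the $i$th subspace. Put $I=\bigcap_iP_i$ and $\theta_j=\dim I_j/h(D,j)$. Setting $x_0=1$ identifies $I_K$ with $\I_{\mathcal Y,\le K}$, so we must bound $\theta_K$.

The sequence $\theta_j$ is nondecreasing. This is classical, and we recall the argument. Passing to leading terms, we may assume for this step that $I$ is a monomial ideal. For a monomial $m\in I_j$ and a variable $x_l$, give the pair $(m,x_l)$ a weight equal to the exponent of $x_l$ in $x_lm$. The pairs with a given $m$ have total weight $j+D+1$. Those with a given product $x_lm$ have total weight at most $j+1$. Hence $(j+D+1)\dim I_j\le(j+1)\dim I_{j+1}$, which says that $\theta_j\le\theta_{j+1}$.

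The numbers $\pi_j=u^{D+1}h(D,j)t^j$ sum to $1$. By Lemma \ref{lem:harris} and monotonicity,
\begin{align*}
\prod_i(1-u^{c_i})\le g(I)=\sum_j\pi_j\theta_j\le\theta_K+\sum_{j>K}\pi_j .
\end{align*}
Let $s=(1+\delta)t/(1+\delta t)$, so that $t<s<1$. Then
\begin{align*}
\sum_{j>K}\pi_j\le\Big(\frac ts\Big)^{K+1}\Big(\frac{u}{1-s}\Big)^{D+1}
=\Big(1-\frac{\delta u}{1+\delta}\Big)^{K+1}(1+\delta t)^{D+1}.
\end{align*}
The inequality $1+x\le e^x$ finishes the proof.
\end{proof}

\begin{example}
Take $n\ge D$ subspaces of codimension two, with $u^2=D/(2n)$ and $\delta=1$. The product in Proposition \ref{prp:density} is at least $e^{-D}$. So a nonzero vanishing polynomial exists once $K+1>2(2D+1)/u$, which is of order $\sqrt{nD}$. Counting conditions would require a degree of order $D\sqrt n$.
\end{example}

\subsection{Nonexistence of Vanishing Polynomials}\label{sub:nonexistence}

For the converse we specialize some of the subspaces into a hyperplane, following the Horace method \cite{HH,Hirschowitz}. The threshold in \eqref{eq:kappa} absorbs exactly the rounding error of each step.

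\begin{prp}\label{prp:horace}
Let $D,k\ge0$ and $0\le d_i\le D$. If $\sum_ih(d_i,k)>k\,h(D-1,k)$, then no nonzero form of degree $k$ vanishes on generic projective subspaces $Y_i\subset\Pr^D$ of dimensions $d_i$.
\end{prp}

\begin{proof}
The conclusion is a Zariski open condition on the $Y_i$, so one example suffices. Write $\beta(D,k)=k\,h(D-1,k)$ and use induction on $D+k$. The hypothesis implies that there is at least one subspace, which settles the cases $k=0$ and $D=0$. The case in which some $d_i=D$ is also clear. Assume therefore that $k,D\ge1$ and that all $d_i\le D-1$. With $m=h(D-1,k-1)$ we have
\begin{align*}
\beta(D,k)=(D+k-1)m,\qquad \beta(D,k-1)=(k-1)m,\qquad \beta(D-1,k)=(D-1)m .
\end{align*}
Each number $h(d_i,k-1)$ is at most $m$. Their sum exceeds $km$, because
\begin{align*}
h(d_i,k-1)=\frac{k}{d_i+k}\,h(d_i,k)\ge\frac{k}{D+k-1}\,h(d_i,k).
\end{align*}
Adding indices one at a time, we find a set $J$ with
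\begin{align}
(k-1)m<\sum_{i\in J}h(d_i,k-1)\le km. \label{eq:residual}
\end{align}
Pascal's identity then gives
\begin{align}
\sum_{i\in J}h(d_i-1,k)+\sum_{i\notin J}h(d_i,k)=\sum_ih(d_i,k)-\sum_{i\in J}h(d_i,k-1)>(D-1)m. \label{eq:trace}
\end{align}

Fix a hyperplane $H=\{\ell=0\}$. Consider the irreducible family of configurations with $Y_i\not\subset H$ for $i\in J$ and $Y_i\subset H$ for $i\notin J$. For a generic member, the $Y_i$ with $i\in J$ are generic in $\Pr^D$, and the nonempty intersections $Y_i\cap H$ are generic in $H$. Let $p$ be a form of degree $k$ vanishing on such a member. By \eqref{eq:trace} and induction, $p$ vanishes on $H$, so $p=\ell p'$. The form $p'$ vanishes on $Y_i$ for $i\in J$. By \eqref{eq:residual} and induction, $p'=0$.
\end{proof}

\subsection{Separating a Point from the Subspaces}\label{sub:separation}

Fix the matrices $\B_i$, and let \eqref{eq:Ai} define subspaces of $\Ce^D$, with complex offsets allowed.

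\begin{dfn}
For $J\subset[n]$, the \emph{separation degree} $\sigma(J)$ is the least $K$ with the following property. For every $\z\in\Ce^D\setminus\bigcup_{i\in J}\A_i$, some polynomial of degree at most $K$ vanishes on $\bigcup_{i\in J}\A_i$ and not at $\z$.
\end{dfn}

Multiplying polynomials shows that $\sigma(J\cup J')\le\sigma(J)+\sigma(J')$. Using one linear equation for each subspace shows that $\sigma(J)\le|J|$.

Let $F\subset\Re$ be the countable field generated by the entries of the $\B_i$. Call a tuple of complex numbers \emph{independent} if it is algebraically independent over $F$. We use the following consequence of quantifier elimination for algebraically closed fields \cite[Section 3.2]{Marker}.

\begin{lem}\label{lem:transfer}
Consider a property of $\a\in\Ce^r$ given by a first-order formula in the language of fields with parameters in $F$. There is a nonzero polynomial $Q$ over $F$ such that the property has the same truth value at all $\a$ with $Q(\a)\ne0$. In particular, it has the same truth value at all independent tuples.
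\end{lem}

\begin{proof}
Take an equivalent quantifier-free formula, and let $Q$ be the product of the nonzero polynomials that occur in it.
\end{proof}

The lemma applies to any statement that quantifies only over points and over polynomials of bounded degree, such as $\sigma(J)\le K$.

A point $\z$ can be special relative to the subspaces, but it has only $D$ coordinates. The next lemma exploits this.

\begin{lem}\label{lem:deletion}
Let $\a$ be independent and let $\z\in\Ce^D$. There are integers $0\le r_i\le c_i$ with $\sum_ir_i\le D$, and affine subspaces $\A_i'\supset\A_i$ of dimensions $d_i+r_i$, with the following property. For every $J$ and $K$, if a nonzero polynomial of degree at most $K$ vanishes on $\bigcup_{i\in J}\A_i'$, then some such polynomial is nonzero at $\z$.
\end{lem}

\begin{proof}
Choose among the offsets a transcendence basis of $F(\z,\a)$ over $F(\z)$. Since $F(\z)$ has transcendence degree at most $D$ over $F$, at most $D$ offsets are left out. Delete the corresponding equations from \eqref{eq:Ai}, say $r_i$ of those of $\A_i$. Let $\A_i'$ be defined by the remaining equations of $\A_i$. Collect the remaining offsets in $\a'$ and their normal vectors in $\B'$.

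Say that a tuple of offsets for the remaining equations is \emph{good} if some polynomial of degree at most $K$ vanishes on the resulting subspaces indexed by $J$, but not at the origin. Let $f\ne0$ have degree at most $K$ and vanish on $\bigcup_{i\in J}\A_i'$. Choose $\bv\in\mathbb Q^D$ with $f(\bv)\ne0$. The polynomial $f(\y+\bv)$ shows that $\a'-\B'^\top\bv$ is good. This tuple is independent, so by Lemma \ref{lem:transfer} every independent tuple is good.

Now $\a'$ is algebraically independent over $F(\z)$, and hence so is $\a'-\B'^\top\z$. The latter tuple is therefore good. Translating the corresponding polynomial by $\z$ proves the claim.
\end{proof}

Subspaces that lose many equations must be treated separately. When their dimensions are small, a few quadrics take care of all of them.

\begin{lem}\label{lem:quadrics}
If $\a$ is independent and $\sum_{i\in J}(d_i+1)\le qD$ for an integer $q\ge1$, then $\sigma(J)\le4q-2$.
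\end{lem}

\begin{proof}
First let $q=1$. The quotient of $\Ce^D$ by the span of the $\cS_i$, $i\in J$, has dimension at least $|J|$. Each $\A_i$ with $i\in J$ maps to a single point of the quotient, and this point ranges over the whole quotient as $\a_i$ varies. So these points are linearly independent for a nonempty Zariski open set of offsets. By Lemma \ref{lem:transfer}, they are linearly independent for our $\a$. Hence there are linear functions $\lambda_i$, $i\in J$, with $\lambda_i=1$ on $\A_i$ and $\lambda_i=0$ on $\A_j$ for $j\in J\setminus\{i\}$.

Let $\z\notin\bigcup_{i\in J}\A_i$. If every $\lambda_i(\z)$ is zero, use the polynomial $1-\sum_i\lambda_i$. If $\lambda_i(\z)\ne0$, use $\lambda_i\ell$, where $\ell$ is an equation of $\A_i$ with $\ell(\z)\ne0$. Thus $\sigma(J)\le2$.

In general, partition $J$ into as few groups as possible, each with $\sum(d_i+1)\le D$. Such partitions exist because $d_i<D$. By minimality, any two groups have a combined sum greater than $D$. So there are at most $2q-1$ groups, and subadditivity applies.
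\end{proof}

We now combine these tools. In the applications, $J_+$ indexes subspaces of high dimension and $J_-$ indexes subspaces of low dimension.

\begin{prp}\label{prp:master}
Let $\a$ be independent and let $J$ be the disjoint union of $J_+$ and $J_-$. Let $u\in(0,1)$, $\delta>0$ and $M>1$, and let $K\ge0$ and $q\ge1$ be integers. Put
\begin{align*}
\Lambda=2M\sum_{i\in J_+}u^{c_i},\qquad
\theta=e^{-\Lambda}-\exp\left(\delta(D+1)(1-u)-\frac{\delta u(K+1)}{1+\delta}\right).
\end{align*}
If
\begin{align}
(1+1/q)^K\sum_{i\in J_-}w(d_i,K)<\theta, \label{eq:condition}
\end{align}
then
\begin{align}
\sigma(J)\le K+\left[\Lambda+\frac{D\log(1/u)}{\log M}\right]+\big[4q-2\big]. \label{eq:master}
\end{align}
If $J_+=\emptyset$, one may take $\theta=1$ and omit the first bracket. If $J_-=\emptyset$, one may omit the second.
\end{prp}

\begin{proof}
Fix $\z\notin\bigcup_{i\in J}\A_i$, and take $r_i$ and $\A_i'$ from Lemma \ref{lem:deletion}. We set aside three kinds of indices.
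\begin{enumerate}
\item Those $i\in J_+$ with $u^{-r_i}>M$. Since $\sum r_i\le D$, there are at most $D\log(1/u)/\log M$ of them.
\item The other $i\in J_+$ with $u^{c_i-r_i}>1/2$. Each has $2Mu^{c_i}>1$, so there are at most $\Lambda$ of them.
\item Those $i\in J_-$ with $qr_i\ge d_i+1$. Together they satisfy $\sum(d_i+1)\le qD$.
\end{enumerate}
Use one linear equation for each index of the first two kinds, and Lemma \ref{lem:quadrics} for the third kind. We obtain a polynomial $f_1$ that vanishes on all these $\A_i$ and not at $\z$. Its degree is at most the sum of the two brackets in \eqref{eq:master}.

Let $J_+'$ and $J_-'$ be the remaining indices. For $i\in J_+'$ we have $u^{c_i-r_i}\le\min\{1/2,Mu^{c_i}\}$, and in particular $c_i-r_i\ge1$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
\begin{align*}
\prod_{i\in J_+'}(1-u^{c_i-r_i})\ge e^{-\Lambda}.
\end{align*}
By Proposition \ref{prp:density}, the polynomials of degree at most $K$ that vanish on $\bigcup_{i\in J_+'}\A_i'$ form a space of dimension at least $\theta\,h(D,K)$. If $J_+=\emptyset$, this holds with $\theta=1$.

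For $i\in J_-'$ and $j\ge1$ we have $d_i+r_i+j\le(1+1/q)(d_i+j)$. So \eqref{eq:w} gives $w(d_i+r_i,K)\le(1+1/q)^Kw(d_i,K)$. By \eqref{eq:condition}, these $\A_i'$ together impose fewer than $\theta\,h(D,K)$ conditions. Hence a nonzero polynomial of degree at most $K$ vanishes on $\A_i'$ for all $i\in J_+'\cup J_-'$. By Lemma \ref{lem:deletion}, some such polynomial $f_2$ is nonzero at $\z$. The product $f_1f_2$ proves \eqref{eq:master}.
\end{proof}

\section{Proofs of Main Theorems}\label{sec:proofs}

The upper bounds pass from separation to clustering through the following lemma.

\begin{lem}\label{lem:gradient}
Let the offsets be real. If $\sigma([n]\setminus\{i\})\le k-1$ for every $i$, then AASC is correct for $\Psi$ in degree $k$. Consequently, if these inequalities hold for independent offsets, then AASC is correct in degree $k$ for all real offsets outside a proper algebraic variety.
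\end{lem}

\begin{proof}
Let $\x$ lie only on $\A_i$. The gradient at $\x$ of any polynomial vanishing on $\Psi$ lies in $\cS_i^\perp$. Conversely, some $f$ of degree at most $k-1$ vanishes on the other subspaces and has $f(\x)\ne0$. Passing to its real or imaginary part, we may assume that $f$ is real. For $\bb\in\cS_i^\perp$, the polynomial $f(\y)\,\bb^\top(\y-\x)$ belongs to $\I_{\Psi,\le k}$ and has gradient $f(\x)\bb$ at $\x$. So the gradients span $\cS_i^\perp$, and \eqref{eq:output} returns $\A_i$. The last assertion follows from Lemma \ref{lem:transfer}, since $F\subset\Re$.
\end{proof}

\begin{example}
Let $D=100$, $n=1000$ and all $d_i=50$. Then $\kappa=8$. Since $(5/4)^{18}\cdot1000\,w(50,18)<0.91$, Proposition \ref{prp:master} applies with $J_+=\emptyset$, $K=18$ and $q=4$. Together with Lemma \ref{lem:gradient} it gives $k^*\le33$, while Theorem \ref{thm:TV} uses degree $1000$. In concrete cases the proposition can thus do much better than $62\kappa$.
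\end{example}

\subsection{Proof of Theorem \ref{thm:upper}}

For all offsets we have $\sigma([n]\setminus\{i\})\le n-1$, so Lemma \ref{lem:gradient} settles the degrees $k\ge n$. By the same lemma, it remains to prove that $\sigma(J)<62\kappa$ for independent offsets and every $J\subset[n]$.

Write $k=\kappa$, $y=k/D$ and $L=kD/(D+k)=k/(1+y)$. By \eqref{eq:load}, $\sum_{i\in J}w(d_i,k)\le L<k$. Let
\begin{align*}
J_-=\{i\in J:16(d_i+k)\le D+k\},\qquad J_+=J\setminus J_- .
\end{align*}
We bound $\sigma(J_-)$ and $\sigma(J_+)$ separately.

\myparagraph{The set $J_-$}
For $i\in J_-$ and $k<j\le2k$ we have $(d_i+j)/(D+j)\le1/8$. Hence
\begin{align*}
2^{2k}\sum_{i\in J_-}w(d_i,2k)\le4^k8^{-k}k<1 .
\end{align*}
Proposition \ref{prp:master}, applied to $J_-$ alone with $K=2k$ and $q=1$, gives $\sigma(J_-)\le2k+2\le4k$.

\myparagraph{The set $J_+$}
Define $u\in(0,1)$ by $1/u=\min\{e^{5y},\,e(1+y)\}$. We claim that
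\begin{align}
u^{c_i}\le w(d_i,k)\qquad(i\in J_+). \label{eq:claim}
\end{align}
The geometric mean of $d_i+1,\dots,D$ is at least $(D!)^{1/D}\ge D/e$. So the second product in \eqref{eq:w} is at least $(e(1+y))^{-c_i}$. It remains to show that $w(d_i,k)\ge e^{-5yc_i}$. If $d_i\ge D/5$, the same product is at least $(1+5y)^{-c_i}\ge e^{-5yc_i}$. If $d_i<D/5$, then $5yc_i>4k$. Since $i\in J_+$, the first product in \eqref{eq:w} then gives
\begin{align*}
w(d_i,k)\ge\prod_{j=1}^k\frac jk\cdot\frac{d_i+k}{D+k}\ge(16e)^{-k}\ge e^{-4k}\ge e^{-5yc_i}.
\end{align*}
This proves \eqref{eq:claim}.

We also have
\begin{align}
(D+1)(1/u-1)\le12.5\,k. \label{eq:mean}
\end{align}
Indeed, if $y\le1/4$, then $D\ge4$, and $e^{5y}-1\le10y$ by convexity. If $y>1/4$, then $D+1\le4k$, and the left side is at most $(D+1)(e-1+ey)\le4(e-1)k+2ek<12.5\,k$.

Apply Proposition \ref{prp:master} to $J_+$ alone, with $\delta=1$, $M=2$ and
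\begin{align*}
K=\left\lfloor\frac2u\big((D+1)(1-u)+\Lambda\big)\right\rfloor .
\end{align*}
This choice makes $\theta>0$, which is \eqref{eq:condition}. By \eqref{eq:claim} we have $\Lambda\le4L$, so $\Lambda\le4k$ and $\Lambda/u\le4ek$. With \eqref{eq:mean} this gives $K\le(25+8e)k$. Finally, $D\log(1/u)\le5k$. Therefore
\begin{align*}
\sigma(J_+)\le\Big(25+8e+4+\frac5{\log2}\Big)k<58k .
\end{align*}
Adding the two bounds gives $\sigma(J)<62k$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

For $k<\kappa$ the hypothesis of Proposition \ref{prp:horace} holds. The projective closures of real affine subspaces are Zariski dense in the complex Grassmannian. A polynomial in $\I_{\Psi,\le k}$ homogenizes to a form of degree $k$ that vanishes on these closures. Hence $\I_{\Psi,\le k}=0$ for generic $\Psi$.

Fix the linear parts of one such $\Psi$. For a nonempty Zariski open set of offsets, we have $\I_{\Psi,\le k}=0$ and no subspace contains another. For these offsets there are points lying on exactly one subspace, and \eqref{eq:output} returns $\Re^D$ for any set in $k$-general position. Thus $k^*\ge\kappa$.

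A random sample need not be in $k$-general position. We show that almost surely it is, provided that AASC succeeds on it. The argument is in the spirit of Terracini's lemma. Fix one sample $\x$ drawn from $\A_i$, and condition on all the others. Let $\mathcal L$ be the space of restrictions to $\A_i$ of the polynomials of degree at most $k$ that vanish on the other samples.

Suppose that $\mathcal L$ contains linearly independent elements $f_1,f_2$. Then $f_2/f_1$ is not constant on $\A_i$, so $f_1\,df_2-f_2\,df_1$ is almost surely nonzero at $\x$. The element $f_1(\x)f_2-f_2(\x)f_1$ of $\mathcal L$ vanishes at $\x$ and has nonzero differential there. It is the restriction of a polynomial in $\I_{\X,\le k}$ whose gradient at $\x$ is not orthogonal to $\cS_i$. Hence $\hat\A(\x)\ne\A_i$.

If instead $\dim\mathcal L\le1$, then almost surely no nonzero element of $\mathcal L$ vanishes at $\x$. In that case all of $\I_{\X,\le k}$ vanishes on $\A_i$.

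Apply this to every $i$. Outside an event of probability zero, success at all samples forces $\I_{\X,\le k}=\I_{\Psi,\le k}=0$. But then every output is $\Re^D$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The lower bound is part of Theorem \ref{thm:lower}. By Theorem \ref{thm:upper}, we may assume that $\gamma$ exceeds a large absolute constant, at the price of increasing $C$. Let the offsets be independent and let $J\subset[n]$. Write $k=\kappa$, $L=kD/(D+k)$ and $\delta=\gamma^{-1/3}$. Then $\delta$ is small, and
\begin{align*}
\delta^{-3}=\gamma\le L\le\min\{k,D\}.
\end{align*}
We apply Proposition \ref{prp:master} with this $\delta$, with $J_+=\{i\in J:c_i\le\delta D\}$ and $J_-=J\setminus J_+$, and with
\begin{align*}
u=\frac{D'}{D'+k'},\qquad M=e^{\delta\gamma/4},\qquad K=\lceil(1+6\delta)k\rceil,\qquad q=\Big\lceil\frac{k}{\delta^2L}\Big\rceil,
\end{align*}
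where $D'=(1-\delta)D$ and $k'=(1+\delta)k$. Note that $K\le(1+7\delta)k\le2k$. Put $s=\delta^2L$. Then $s\ge L^{1/3}\ge1/\delta$.

For $i\in J_+$ we have $d_i\ge D'$, so $w(d_i,k)\ge(D'/(D'+k))^{c_i}$. Therefore
\begin{align*}
u^{c_i}\le w(d_i,k)\Big(\frac{D'+k}{D'+k'}\Big)^{c_i}\le w(d_i,k)\exp\Big(-\frac{c_i\delta k}{2(D+k)}\Big)\le w(d_i,k)\,e^{-\delta\gamma/2}.
\end{align*}
By \eqref{eq:load} and $\delta\gamma=\delta^{-2}$, we get $\Lambda\le2Le^{-\delta\gamma/4}\le s/8$.

Next, $uk\ge L/2$ and $(D+1)/D\le1+\delta$. So the exponent in the second term of $\theta$ is
\begin{align*}
-\delta u\left(\frac{K+1}{1+\delta}-\frac{(D+1)k'}{D'}\right)
\le-\delta uk\left(\frac{1+6\delta}{1+\delta}-\frac{(1+\delta)^2}{1-\delta}\right)\le-\delta^2uk\le-\frac s2 .
\end{align*}
Here the second parenthesis equals $2\delta+O(\delta^2)$, which is at least $\delta$. It follows that $\theta\ge e^{-s/8}-e^{-s/2}$.

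For $i\in J_-$ we have $c_i>\delta D$, and the second product in \eqref{eq:w} gives
\begin{align*}
w(d_i,K)\le w(d_i,k)\Big(\frac{D+k}{D+K}\Big)^{c_i}\le w(d_i,k)\exp\Big(-\frac{\delta D\cdot6\delta k}{2(D+k)}\Big)=w(d_i,k)\,e^{-3s}.
\end{align*}
Also $(1+1/q)^K\le e^{2k/q}\le e^{2s}$. So the left side of \eqref{eq:condition} is at most $Le^{-s}\le s^3e^{-s}$. As $s$ is large, this is less than $e^{-s/8}-e^{-s/2}$, and \eqref{eq:condition} holds.

The terms of \eqref{eq:master} satisfy
\begin{align*}
K\le(1+7\delta)k,\qquad \Lambda\le\delta k,\qquad
\frac{D\log(1/u)}{\log M}\le\frac{Dk'/D'}{\delta\gamma/4}\le8\delta^2k,\qquad 4q\le4\delta k+4 .
\end{align*}
Since $\delta k\ge1$, we conclude that $\sigma(J)+1\le(1+O(\delta))k$ with an absolute implied constant. Lemma \ref{lem:gradient} finishes the proof. \qed

\subsection{Proof of Corollary \ref{cor:explicit}}

1) Put $y=k/D$ and $m=cn/D$. Then \eqref{eq:load} reads $m\,w(d,k)\le cy/(1+y)$. For $d\ge D/2$, \eqref{eq:w} gives
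\begin{align*}
(1+2y)^{-c}\le w(d,k)\le(1+y)^{-c}.
\end{align*}
If $k\ge k_0$, then $m\le(1+y)^c-1\le cy(1+y)^{c-1}$, so \eqref{eq:load} holds. Thus $\kappa\le\lceil k_0\rceil\le2k_0$, where we used $k_0\ge(D/c)\log(1+2c/D)\ge1$. Conversely, for $k=\kappa$,
\begin{align*}
m\le\frac{cy(1+2y)^c}{1+y}\le2cy(1+2y)^{c-1}\le(1+4y)^c-1,
\end{align*}
so $k_0\le4\kappa$. Now apply Theorems \ref{thm:upper} and \ref{thm:lower}.

2) For $k=O(\log n)=o(D)$ we have $w(d,k)=(\rho+o(1))^k$ and $kD/(D+k)\sim k$. Hence $\kappa\sim\log n/\log(1/\rho)$ and $\gamma\sim(1-\rho)\kappa\to\infty$. Apply Theorem \ref{thm:sharp}.

3) For a fixed integer $k>b/\varepsilon$, we have $n\,w(d,k)\le D^b((d+k)/D)^k\to0$ as $D\to\infty$. So $\kappa\le k$ for large $D$, and Theorem \ref{thm:upper} applies. For bounded $D$ use $k^*\le n$. \qed

\section{Conclusions}

For generic translates of arbitrary linear subspaces, noiseless AASC is correct in degree $\min\{n,62\kappa\}$, and for generic subspaces it fails below $\kappa$. This determines the optimal degree up to an absolute constant for all dimensions and all numbers of subspaces, and asymptotically when $\gamma\to\infty$. We have not optimized the constant $62$, and we do not determine the leading constant when $\gamma$ stays bounded. It also remains to be seen whether the regularity of a generic arrangement is $O(\kappa)$, and how the low-degree method behaves under noise.

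\end{document}
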